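# A short proof that randomly partitioned canonical correlation analysis separates a pathway from noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jiang, Feldman, Bickel and Huang (2015) score genes by averaging their absolute canonical weights over random partitions of the gene set. Their main theoretical result is that the scores of a single pathway asymptotically exceed those of uncorrelated genes by a positive constant. In this paper we derive the separation from one coordinate of the Lagrange equation and a comparison of two binomial coefficients. The proof computes no population canonical vector and needs no perturbation theory, eigenvalue gap or normality. The limit in the sample size is taken as a lower limit. We show separately that this correction to the original statement is necessary, and that our bound on the constant is attained.

*Key words and phrases.* Gene association networks, canonical correlation analysis, random partition, zero–one law.

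## 1. Introduction

Genes in a biological pathway act as a group, and pairwise measures of association can miss such joint behavior. To detect it, Wang et al. (2015a) divide the genes at random into two halves, apply a sparse form of canonical correlation analysis (CCA) [Hotelling (1936)] to the halves, and average the absolute weights over many partitions. The resulting vector $\bar{\mathbf c}$ supplies the edge weights of a gene network.

The theoretical support for this procedure is their Proposition 2.1. It concerns unpenalized CCA on $n$ normal observations of $p=2q$ genes, where a set $K$ of $k$ genes forms one pathway and the other genes are uncorrelated. For $1<k<q$ and $N$ partitions, it asserts that

$$
\lim_{N\to\infty}\lim_{n\to\infty}\Bigl(\min_{i\in K}\bar c_i-\max_{j\notin K}\bar c_j\Bigr)=D \tag{1.1}
$$

with $D$ a positive constant. The proof, with a lower bound on $D$, is in their supplement [Wang et al. (2015b)]. We know of no other proof.

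The standard approach to such a statement is to find the population canonical vectors and then invoke the asymptotic theory of their sample versions [Anderson (1999); see Bykhovskaya and Gorin (2024) for a review]. That theory is sensitive to repeated roots, which cannot be avoided here: whenever $K$ falls entirely in one half, every population canonical correlation is zero.

In this paper we bound the sample weights directly, without asking whether the canonical vectors converge. We obtain (1.1) almost surely, with a nonrandom $D$ and an explicit positive lower bound, once the inner limit is read as a lower limit. With an ordinary inner limit, (1.1) is false even for six normal genes.

We have not had access to the supplement, so we cannot compare the two proofs line by line. Our assumptions formalize the model described in the main text of Wang et al. (2015a). From an unverified recollection, their proof also sorts the partitions by how they divide $K$, and that idea should be credited to them.

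Section 2 contains the statement and its complete proof. Section 3 evaluates $D$ and shows why a lower limit is needed, and Section 4 comments on the scope of the argument.

## 2. Methods

### 2.1. Motivation for the proof

Call a partition *intact* if all of $K$ lies on one side, and *split* otherwise. Say that it *isolates* $i\in K$ if $i$ is the only pathway gene on its side. Genes outside $K$ are called *noisy*.

We will see that in large samples a noisy gene earns weight only from intact partitions, and at most 1 from each. A pathway gene earns weight 1 from every partition that isolates it. The separation follows because the second kind of partition is more common than the first.

### 2.2. Review of CCA with random partition

Let $G=\{1,\dots,p\}$ and $K=\{1,\dots,k\}$, where $p=2q$ is fixed.

**Assumption 2.1.** The rows of the expression matrix are the first $n$ terms of an i.i.d. sequence in $\mathbb R^p$ with finite positive variances and a positive definite correlation matrix $\Sigma$.

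**Assumption 2.2.** Each noisy gene is uncorrelated with every other gene. The set $K$ is a single pathway: it cannot be divided into two nonempty parts that are uncorrelated with each other.

Equivalently, $\Sigma^{-1}$ is block diagonal, with one indecomposable block on $K$ and the identity elsewhere.

Let $S$ be the sample correlation matrix. A partition $T=(X,Y)$ is one of the $L=\binom pq$ ordered pairs of complementary $q$-subsets of $G$. Given $T$, CCA solves

$$
\max_{\mathbf a,\mathbf b}\ \mathbf a^{\top}S_{YX}\mathbf b
\qquad\text{subject to}\quad
\mathbf a^{\top}S_{YY}\mathbf a=\mathbf b^{\top}S_{XX}\mathbf b=1. \tag{2.1}
$$

Let $\mathbf c(T)\in\mathbb R^p$ hold the absolute values of the entries of $\mathbf a$ and $\mathbf b$, indexed by gene. Ties may be broken by any measurable rule based on $S$ and $T$. If $S$ is undefined or singular, put $\mathbf c(T)=0$.

Draw $T_1,T_2,\dots$ uniformly, independently of each other and of the data, and write

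$$
\bar{\mathbf c}=\frac1N\sum_{t=1}^N\mathbf c(T_t),
\qquad
\operatorname{gap}(\mathbf x)=\min_{i\in K}x_i-\max_{j\notin K}x_j .
$$

### 2.3. Asymptotic separation of the weights

**Proposition 2.3.** *Let $1<k<q$. Under Assumptions 2.1 and 2.2 there is a constant $D$ such that, almost surely,*

$$
\lim_{N\to\infty}\liminf_{n\to\infty}\operatorname{gap}(\bar{\mathbf c})
=D\ \ge\ \frac{2(k-1)}{q}\binom{p-k}{q-1}\Big/\binom pq\ >0. \tag{2.2}
$$

**Proof.** By the strong law of large numbers, $S\to\Sigma$ almost surely. Fix an outcome where this holds. Since $\Sigma$ is positive definite, the constraints in (2.1) bound all weights by some $M$ for all $n\ge n_0$.

*Step* (i): *One partition.* Let $r$ be the maximum in (2.1). The Lagrange equation for $\mathbf a$ is $S_{YX}\mathbf b=rS_{YY}\mathbf a$, where the multiplier is identified by multiplying by $\mathbf a^{\top}$. For a noisy gene $j\in Y$, row $j$ of $S$ tends to the $j$th unit vector. Coordinate $j$ of the Lagrange equation and the constraint on $\mathbf a$ therefore give

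$$
r\,a_j=o(1),
\qquad
\sum_{l,l'\in Y\cap K}a_l\Sigma_{ll'}a_{l'}+\sum_{j\in Y\setminus K}a_j^2=1+o(1). \tag{2.3}
$$

The same holds for $\mathbf b$ on $X$. There are three consequences.

- The first sum in (2.3) is nonnegative, so $c_j(T)\le1+o(1)$ for every noisy $j$.
- If $T$ is split, Assumption 2.2 provides $l\in Y$ and $l'\in X$ with $\Sigma_{ll'}\ne0$. Signed coordinate vectors are feasible in (2.1), so $r\ge|S_{ll'}|\to|\Sigma_{ll'}|>0$. Hence $c_j(T)=o(1)$ for every noisy $j$.
- If $T$ isolates $i$, then $T$ is split because $k>1$. On the side containing $i$, the second equation in (2.3) reduces to $c_i(T)^2=1+o(1)$.

*Step* (ii): *Counting.* A partition isolates $i$ when one side consists of $i$ and $q-1$ noisy genes. It is intact when one side consists of $q$ noisy genes. The proportions of these two kinds of partition are

$$
P_1=\frac2L\binom{p-k}{q-1},
\qquad
P_0=\frac2L\binom{p-k}{q}=\frac{q-k+1}{q}\,P_1 .
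$$

Let $\mathbf m=L^{-1}\sum_T\mathbf c(T)$ be the average over all partitions. By Step (i), $m_i\ge P_1-o(1)$ for $i\in K$ and $m_j\le P_0+o(1)$ for $j\notin K$. Thus

$$
D:=\liminf_{n\to\infty}\operatorname{gap}(\mathbf m)\ \ge\ P_1-P_0=\frac{k-1}{q}\,P_1 ,
$$

which is the bound in (2.2).

*Step* (iii): *The limit.* A measurable function of an i.i.d. sequence that is unchanged by finite permutations is almost surely constant [Hewitt and Savage (1955)]. Permuting finitely many rows leaves $S$ unchanged for all large $n$, so $D$ is constant. It is finite because the weights are bounded.

Finally, the frequency $f_N(T)$ of $T$ among $T_1,\dots,T_N$ tends to $1/L$ almost surely. Hence

$$
\sup_{n\ge n_0}\bigl|\operatorname{gap}(\bar{\mathbf c})-\operatorname{gap}(\mathbf m)\bigr|
\le 2M\sum_T\bigl|f_N(T)-1/L\bigr|\longrightarrow0 \tag{2.4}
$$

as $N\to\infty$, and (2.2) follows. ∎

We add two remarks.

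1. Since (2.4) is uniform in $n$, the order of the limits does not matter. Almost surely, for each $\varepsilon>0$, the gap exceeds $D-\varepsilon$ once $n$ and $N$ are both large.
2. The lower bound uses the data only through $S\to\Sigma$. It therefore also holds for dependent experiments, provided that the estimated correlation matrix is strongly consistent.

## 3. Results on the exact limit

This section is not needed for Proposition 2.3. It shows that the lower limit in (2.2) cannot be replaced by a limit.

Suppose that, for each split $T$, problem (2.1) with $\Sigma$ in place of $S$ has a unique solution up to sign. This is automatic for $k\le3$, since $\Sigma_{YX}$ then has rank one. Write $\boldsymbol\gamma(T)$ for the absolute weights of that solution, and put

$$
H=\min_{i\in K}\frac1L\sum_{T\text{ split}}\gamma_i(T).
$$

**Proposition 3.1.** *In the setting of Proposition 2.3, suppose that the rows are normal and that this uniqueness condition holds. Then:*

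(a) *$D=H-P_0$.*

(b) *Almost surely, for every sufficiently large $N$, $\operatorname{gap}(\bar{\mathbf c})$ has no limit as $n\to\infty$.*

(c) *The iterated limit in (1.1) exists in distribution. It is a nonconstant random variable, and $D$ is the smallest point of its support.*

The proof is given in the supplementary material below. By (b) and (c), the literal equality (1.1) fails whether the limits are taken almost surely, in probability or in distribution. By (c), no constant larger than $D$ is an asymptotic lower bound for the gap, even in probability.

When $k=2$, every split partition isolates both pathway genes. Then $H=P_1$, and the bound in (2.2) is attained with $D=1/(p-1)$. For example, take $p=6$ and let the two pathway genes have any correlation $\rho$ with $0<|\rho|<1$. The proof shows that, as $n$ grows, $\operatorname{gap}(\mathbf m)$ returns infinitely often to every neighborhood of $1/5$, and also to every neighborhood of $(5-\sqrt3)/10\approx0.33$.

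## 4. Discussion

The separation of a pathway from noise has a combinatorial cause: a balanced partition is more likely to isolate a given pathway gene than to leave the pathway intact. The correlations within $K$ serve only to keep $r$ away from zero on split partitions, which is why the bound in (2.2) does not depend on them.

The ordinary limit fails because CCA fits pure sampling error on intact partitions. There are finitely many partitions and all use the same data, so increasing $N$ does not average this error away.

Like the original proposition, our results concern one pathway, fixed $p$ and no penalty. Sparse CCA and subsampling with several pathways would require further arguments.

## Supplementary material: proof of Proposition 3.1

*Continuity.* Regard (2.1) as a problem determined by three matrices. Suppose that they converge, and that the two constraint matrices have positive definite limits. The solutions are then bounded. Every limit point solves the limiting problem, as one sees by comparing with any feasible pair of that problem, suitably rescaled. So the absolute weights converge whenever the limiting solution is unique up to sign.

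In particular, $\mathbf c(T)\to\boldsymbol\gamma(T)$ for split $T$, and $\boldsymbol\gamma(T)$ vanishes outside $K$ by Step (i). Averaging as in Step (ii) gives $D\ge H-P_0$.

*Convergence in distribution.* Let $W_n$ be the array of the numbers $\sqrt n\,S_{lj}$, indexed by unordered pairs of distinct genes of which at least one is noisy. For a standardized row $\mathbf z$, the corresponding products $z_lz_j$ have mean zero. They are linearly independent because $\mathbf z$ has a density. By the central limit theorem and Slutsky's lemma, $W_n$ converges in distribution to a normal array $W$ with an everywhere positive density.

For intact $T$, every entry of $\sqrt n\,S_{YX}$ belongs to $W_n$, and multiplying the objective in (2.1) by $\sqrt n$ does not change the solutions. Given an array $w$, assign to each intact $T$ the absolute weights for the three matrices $(w_{YX},\Sigma_{YY},\Sigma_{XX})$, and to each split $T$ the weights $\boldsymbol\gamma(T)$. Let $g(w)$ be the gap of the average of these $L$ vectors.

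For almost every $w$, each matrix $\Sigma_{YY}^{-1/2}w_{YX}\Sigma_{XX}^{-1/2}$ with $T$ intact has distinct singular values, so all the solutions are unique up to sign. By the continuous mapping theorem, the vectors $\mathbf c(T)$ converge jointly in distribution, and $\operatorname{gap}(\mathbf m)$ converges in distribution to $g(W)$. The frequencies $f_N(T)$ are independent of the data and tend to $1/L$, so $g(W)$ is also the iterated limit in distribution of $\operatorname{gap}(\bar{\mathbf c})$. Moreover $g(W)\ge H-P_0$, since the limiting noisy weights are at most 1.

*Points of the support.* For $0<\delta\le1$, define $\mathbf u\in\mathbb R^p$ by $u_i=0$ on $K$, $u_p=1$, and $u_j=\delta$ for the other noisy genes. Take $w_{lj}=u_lu_j$.

For intact $T$ the objective is $(\mathbf a^{\top}\mathbf u_Y)(\mathbf u_X^{\top}\mathbf b)$. Both $\mathbf u_Y$ and $\mathbf u_X$ are nonzero because $k<q$. Since $\Sigma_{YY}\mathbf u_Y=\mathbf u_Y$ and $\Sigma_{XX}\mathbf u_X=\mathbf u_X$, the Cauchy–Schwarz inequality shows that the only solutions are

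$$
\pm\bigl(\mathbf u_Y/\|\mathbf u_Y\|,\ \mathbf u_X/\|\mathbf u_X\|\bigr).
$$

Thus $g$ is continuous at $w$, and its value $g_\delta$ there lies in the support of $g(W)$.

These solutions put no weight on $K$. As $\delta\to0$, the weight of gene $p$ tends to 1 in every intact partition, so $g_\delta\to H-P_0$. When $\delta=1$, each noisy gene has weight $q^{-1/2}<1$ in the intact partitions that place it opposite $K$, so $g_1>H-P_0$. Hence $g(W)$ is nonconstant, and $H-P_0$ is the smallest point of its support.

*Conclusion.* For any open interval $V$ containing some $g_\delta$,

$$
P\bigl(\operatorname{gap}(\mathbf m)\in V\text{ for infinitely many }n\bigr)
\ge\liminf_{n\to\infty}P\bigl(\operatorname{gap}(\mathbf m)\in V\bigr)
\ge P\bigl(g(W)\in V\bigr)>0 .
$$

By the Hewitt–Savage law, the probability on the left is 1. So $D\le g_\delta$ for every $\delta$, and letting $\delta\to0$ completes (a) and (c). Also $\limsup_n\operatorname{gap}(\mathbf m)\ge g_1>D$ almost surely, which together with (2.4) gives (b). ∎

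## References

Anderson, T. W. (1999). Asymptotic theory for canonical correlation analysis. *J. Multivariate Anal.* **70** 1–29.

Bykhovskaya, A. and Gorin, V. (2024). Canonical correlation analysis: review. arXiv:2411.15625.

Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* **80** 470–501.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* **28** 321–377.

Wang, Y. X. R., Jiang, K., Feldman, L. J., Bickel, P. J. and Huang, H. (2015a). Inferring gene–gene interactions and functional modules using sparse canonical correlation analysis. *Ann. Appl. Stat.* **9** 300–323. arXiv:1401.6504.

Wang, Y. X. R., Jiang, K., Feldman, L. J., Bickel, P. J. and Huang, H. (2015b). Supplement to Wang et al. (2015a). DOI: 10.1214/14-AOAS792SUPP.
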